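# Near-Optimal Resistance to Poisoning in Private Averaging, without Computational Assumptions or an Honest Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private averaging protocols that tolerate a colluding majority typically limit poisoning with commitments and zero knowledge proofs. We determine how well poisoning can be limited with no computational assumption. Our model has $n$ users, synchronous private channels, a bulletin board, a public random seed and a static, unbounded adversary. Users who drop out count as malicious. We require $(\varepsilon,\delta)$-differential privacy whenever at least $h$ users are honest, where $\varepsilon<1$ and $\delta\le 1/(240n)$. Even with a trusted curator, $m$ malicious users can add anything in $[0,m]$ to a sum of values in $[0,1]$. We prove that the optimal additional error, over all interactive protocols, is
$$\min\Big\{n,\ \frac{\sqrt{n/h}+m/h}{\varepsilon}\Big\}$$
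up to a factor $O(\log^2(1/\delta))$. One protocol attains this for every $m$, and it always produces an output. A second protocol lets each malicious user exceed its range by $\beta$. Its cost per user is polylogarithmic in $n$ when $h/n$, $\varepsilon$ and $\beta$ are constants and $\delta$ is inverse polynomial. The first protocol also extends to vectors of bounded Euclidean norm.

## 1 Introduction

Federated learning and federated analytics compute averages of values that stay on the users' devices. Such a system must keep each value private, even from other participants. It must also stop malicious participants from moving the result further than a false but legal input would. The two goals conflict, because whatever hides an honest value can also hide an illegal one.

In the local model of differential privacy (DP), the conflict is provable. Cheu, Smith and Ullman [2] showed that $m$ users can bias any non-interactive protocol for a sum of bits by order $\min\{n,m/\varepsilon\}$. A trusted curator would concede only $m$. The GOPA protocol of Sabater, Bellet and Ramon [1] avoids this attack. Its users mask their values with pairwise-canceling noise, which gives accuracy close to a curator's with logarithmic communication and only a constant fraction of honest users. They then prove in zero knowledge that they followed the protocol. GOPA's privacy is unconditional, but its correctness rests on the discrete logarithm assumption.

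There is a natural reason to expect that some assumption is needed. Suppose privacy must hold with only $h$ honest users, and $m\ge h$ users cheat. The remaining users then form a set from which inputs must be hidden, so they cannot hold an unbounded coalition to its inputs. We show that the coalition's *total* contribution can nevertheless be confined. Our contribution has four parts, all in the model of Section 2.

- First, we give a protocol whose error, beyond what a curator concedes, is $O(\log^2(1/\delta)(\sqrt{n/h}+m/h)/\varepsilon)$ for every $m$. For constant $h/n$ this does not grow with $m$, even if most users are malicious. The adversary cannot force an abort.
- Second, we prove that no interactive protocol does better, apart from the logarithmic factor. Up to logarithms, poisoning therefore adds nothing to the error needed for privacy as long as $m\le\sqrt{nh}$. The $1/\varepsilon$ amplification of the local model disappears once about $1/\varepsilon$ users are honest.
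- Third, we give a scalable protocol. For constant $h/n$, $\varepsilon$, $\beta$ and inverse polynomial $\delta$, its cost per user is polylogarithmic, including under attack. Its noise variance has the same order as GOPA's, and each malicious user is confined to $[-\beta,1+\beta]$.
- Finally, we treat vectors in the Euclidean unit ball, at polynomial cost. The coalition moves the sum by at most $(1+\beta)m$ plus a noise term, which is $\tilde O(\sqrt d/\varepsilon)$ for constant $h/n$ and $\beta$.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 presents the protocols, Section 5 proves privacy, and Section 6 gives the upper and lower bounds on poisoning. Section 7 states the costs and Section 8 concludes. The two longer proofs are in the appendices.

## 2 Notations and Setting

There are $n\ge2$ users, and user $u$ holds $X_u\in\{0,1\}$. Section 6.3 treats real values and vectors. We estimate the sum, so errors for the average are $n$ times smaller. Throughout, $0<\varepsilon<1$, $0<\delta\le1/(240n)$ and $\lambda=\ln(1/\delta)$.

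Users communicate in synchronous rounds, over private authenticated channels and a public bulletin board (a broadcast channel). Protocols have finitely many rounds and finite message sets. A random *seed* is known to everyone from the start, including the adversary. There is no other shared randomness. The output $Y$ is a function of the seed and the board, so any observer can recompute it.

*Threat model.* A set of $m$ malicious users is fixed independently of the seed. One computationally unbounded adversary controls them and may deviate arbitrarily. It is *rushing*: in each round it hears the honest users before it speaks. Its *view* contains the seed, the board and everything its users see. A user who drops out is counted as malicious and has no privacy guarantee. The protocol knows a parameter $h\in\{1,\dots,n\}$, but not $m$. We write $\rho=h/n$, and $S^H$ for the sum of the honest inputs.

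*Privacy definition.* Two distributions are $(\varepsilon,\delta)$-*close* if every event has, under each of them, probability at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 1.** A protocol is $(\varepsilon,\delta,h)$-*private* if, for every adversary with $m\le n-h$, changing one honest input gives $(\varepsilon,\delta)$-close views.

*Correctness definition.* A curator who checks that inputs are legal computes a sum in $[S^H,S^H+m]$. We measure error from that interval.

**Definition 2.** The *excess error* of an execution is the distance from $Y$ to $[S^H,S^H+m]$.

For $m=0$ this is the usual absolute error. The definition bounds the size of the coalition's contribution. Unlike a commitment, it does not force that contribution to be chosen in advance, or to stay the same across executions.

## 3 Related Work

Table 1 compares the main approaches for a sum of bits.

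| Approach | Error without attack | Effect of $m$ users | Cost per user | Relies on |
|---|---|---|---|---|
| Central DP | $1/\varepsilon$ | $m$ | constant | trusted curator |
| Local DP [2] | $\sqrt n/\varepsilon$ | $m/\varepsilon$ | constant | none |
| GOPA [1] | $1/(\varepsilon\sqrt\rho)$ | $m$ | polylogarithmic | discrete logarithm |
| **Protocol A** | $1/(\varepsilon\sqrt\rho)$ | $m+m/(\varepsilon h)$ | polynomial | public seed |
| **Protocol B** | $1/(\varepsilon\sqrt\rho)$ | $(1+\beta)m$ | polylogarithmic | public seed |

*Table 1. Logarithmic factors are omitted from terms involving $\varepsilon$. Costs are for constant $\rho,\varepsilon,\beta$ and inverse polynomial $\delta$.*

Existing defenses use computational tools [1, 3, 6], servers or committees that are all or mostly honest [4, 5, 7], or a trusted shuffler [8, 9]. Biswas and Cormode [3] show that computational assumptions are necessary for their notion of verifiable DP, which certifies how the noise was sampled. Our results are consistent with theirs, because we only bound the noise that malicious users contribute.

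Our main tool comes from unconditionally anonymous communication. Chaum [10] introduced masked sums and traps for catching disrupters. Bos and den Boer [11] reserved anonymous slots by power sums, and Waidner and Pfitzmann [12] noted that false trap claims can break anonymity. Broadbent and Tapp [15] obtained unconditional voting with abort, assuming simultaneous broadcast.

The closest work is that of Pfitzmann and Waidner [14], who describe unconditionally secure, fault-tolerant elections with any number of cheaters. We therefore do not claim our tally (Theorem 1) as a new feasibility result. We give a construction and a full proof because we need a precise statement against rushing adversaries. It also uses the graded acceptance of pseudosignatures [13] and the $(z,z^2)$ test for cheaters [16]. An exact tally is not differentially private, and this one has polynomial cost per voter.

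Protocol B takes pairwise cancellation from [1] and binomial noise from [17]. Its analysis reduces to a tree mechanism in the style of [18].

The term $\sqrt{n/h}/\varepsilon$ in our lower bound is the local-model bound [19] applied to disjoint blocks of users, as in [20]. The term $m/(\varepsilon h)$ adapts the attack of [2]. We carry it over to arbitrary interactive protocols through a decomposition due to Lyu and to Vadhan and Zhang [21].

To our knowledge, neither the optimal excess error for general $(n,h,m)$ nor a scalable protocol with the guarantees of Protocol B was known.

## 4 Proposed Protocols

Both protocols turn inputs and noise into one-bit *ballots* and count them with the following subroutine. A user with several ballots plays several *voters*.

**Theorem 1 (Robust tally).** *For every $N$ and $\zeta\in(0,1/2)$ there is a protocol for $N$ voters, each holding a bit, with the following properties. Let $H$ be any set of honest voters and let $S$ be the sum of their bits. For every adversary controlling the other voters:*

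1. *With probability at least $1-\zeta$, the public output lies in $[S,\,S+N-|H|]$.*
2. *Any two assignments of honest bits with the same sum give views within total variation distance $\zeta$.*
3. *The rounds, communication and expected computation are polynomial in $N$ and $\log(1/\zeta)$.*

The protocol and its proof are in Appendix A. The ballots appear in an anonymous list of fixed length. Honest ballots cannot be altered without a risk of detection, so the adversary controls only the remaining entries. No voter is ever bound to a value. From now on, $\zeta=\delta/(16n)$.

We cannot check how noise is drawn, so every noise ballot given to a malicious user is a ballot it may misuse. The first protocol keeps the total number of noise ballots small by concentrating the noise on a few helpers.

**Protocol A.** Let $\ell=\lceil\ln(4/\delta)/\rho\rceil$ and $W=\lceil\ln(4/\delta)/\varepsilon\rceil$.

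1. The seed assigns each of $\ell$ *helper roles* to an independent uniformly random user.
2. For each role, its holder draws $\eta\in\{-W,\dots,W\}$ with probability proportional to $e^{-\varepsilon|\eta|}$. It prepares $2W$ ballots, of which $W+\eta$ are ones.
3. Every user $u$ prepares one ballot equal to $X_u$.
4. All ballots are counted in one tally. The output is the result minus $\ell W$, clipped to $[0,n]$.

To scale, we tally small groups separately and hide the group totals with canceling noise. GOPA's masks are large enough to hide one user. Ours only need to hide the total of a group, so each user's share can be a small fraction of its input range.

**Protocol B.** Fix $\beta\in(0,1)$. With $C$ a large absolute constant, let
$$Q=\lceil4/\beta\rceil,\quad D=\lceil\log_2n\rceil,\quad g_0=\Big\lceil\frac{CQ^2\lambda}{\rho\varepsilon^2}\Big\rceil,\quad g=\Big\lceil\frac{CQ^2D^2\lambda}{\rho^2\varepsilon^2}\Big\rceil .$$
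The protocol is defined when $h\ge4g$.

1. The seed orders the users uniformly at random. The list is cut into $B=\lfloor n/g\rfloor$ groups of size $g$, and the remainder joins the last group. Group $a>1$ has *parent* $\lfloor a/2\rfloor$.
2. For each $a>1$ and $i\le g$, the $i$-th member of group $a$ sends a fair bit $r$ to the $i$-th member of the parent group. The sender prepares a ballot $r$ and the receiver prepares a ballot $1-r$.
3. Each of the first $g_0$ members of group 1 prepares one ballot holding a fair bit.
4. Every user $u$ prepares $Q$ ballots equal to $X_u$.
5. The groups tally their members' ballots in parallel, with results $T_1,\dots,T_B$. The output is
$$Y=\frac1Q\Big(\sum_aT_a-g(B-1)-\frac{g_0}2\Big).$$

In every protocol of this paper, a missing or malformed message is replaced by a fixed default value.

## 5 Privacy Guarantees

**Theorem 2 (Privacy).** *Protocols A and B are $(\varepsilon,\delta,h)$-private. More precisely, fix a set of at most $n-h$ malicious users. Outside a set of seeds of probability at most $\delta/4$, the views for neighboring inputs are $(\varepsilon,3\delta/4)$-close, for each seed and every adversary.*

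The second formulation lets us compose executions even though the adversary knows all seeds in advance. We need a standard estimate.

**Lemma 1.** *Let $\varepsilon'\le1$, $\delta'\le1/2$ and $Z\sim\mathrm{Bin}(s,1/2)$ with $s\ge200Q^2\ln(2/\delta')/\varepsilon'^2$. Then $Z$ and $Z+Q$ are $(\varepsilon',\delta')$-close.*

*Proof.* Let $w=\sqrt{s\ln(2/\delta')/2}$. Then $\Pr(|Z-s/2|>w)\le\delta'$ and $w+Q\le s/4$. We have $\Pr(Z=z)/\Pr(Z=z+1)=(z+1)/(s-z)$. If $z$ and $z+1$ are within $w+Q$ of $s/2$, the logarithm of this ratio is at most $8(w+Q)/s$ in absolute value. So for $|z-s/2|\le w$, the log-ratio of $\Pr(Z=z)$ and $\Pr(Z=z\pm Q)$ is at most $8Q(w+Q)/s\le\varepsilon'$. ∎

*Proof of Theorem 2.* Fix everything that happens before the tallies. In one tally at a time, replace the honest ballots by their sorted rearrangement. The other tallies can be regarded as part of the adversary, so by Theorem 1 each replacement moves the view by at most $\zeta$.

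The view is therefore within $n\zeta$ of a randomized function of the seed, the adversary's view before the tallies, and the sum of the honest ballots in each tally. This approximation costs $(1+e^\varepsilon)n\zeta\le\delta/4$. It remains to show that the honest sums are $(\varepsilon,\delta/2)$-close for all but a $\delta/4$ fraction of seeds.

*Protocol A.* Some helper is honest, except with probability $(1-\rho)^\ell\le\delta/4$. Let $\eta$ be its noise. On their common support, the probabilities of $\eta$ and $\eta+1$ differ by a factor at most $e^\varepsilon$. Each has mass at most $e^{-\varepsilon W}\le\delta/4$ outside that support. The claim follows by conditioning on the other noise terms.

*Protocol B.* Reveal any $2g$ positions of the random order one at a time. Since $h\ge4g$, each is honest with conditional probability at least $\rho/2$. By Chernoff's bound, the following hold except with probability $ne^{-\rho^2g/32}+e^{-\rho g_0/16}\le\delta/4$:

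- each group $a>1$ is linked to its parent by at least $\rho^2g/8$ pairs of honest users;
- at least $\rho g_0/4$ of the users in step 3 are honest.

For $a>1$, let $Z_a$ be the sum of the bits $r$ on the honest pairs linking $a$ to its parent. Let $Z_1$ be the sum of the honest bits of step 3. These binomials are independent of each other and of the adversary's view before the tallies. Let $S_a$ be the sum of the honest inputs in group $a$. Up to terms known to the adversary, the honest ballots of group $a$ sum to
$$QS_a+Z_a-\sum_{c\text{ child of }a}Z_c .$$
Summing over subtrees is an invertible map. It turns these quantities into
$$Z_a+Q\sum_{b\text{ in the subtree of }a}S_b,\qquad a=1,\dots,B .$$
One input shifts the coordinate $a=1$, and at most $D$ others, by $Q$. For large $C$, Lemma 1 applies with $(\varepsilon/2,\delta/4)$ to the first and with $(\varepsilon/(2D),\delta/(4D))$ to the others. Basic composition finishes the proof. ∎

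## 6 Correctness Against Malicious Users

### 6.1 Upper Bounds

The next two theorems hold for every $m$, including $m>n-h$.

**Theorem 3 (Protocol A).** *For every adversary, with probability at least $1-\delta$, the excess error is*
$$O\Big(\frac{\lambda^2}{\varepsilon}\Big(\sqrt{\frac nh}+\frac mh\Big)\Big).$$
*It never exceeds $n$, so the same bound holds in expectation.*

*Proof.* Let $\ell'\sim\mathrm{Bin}(\ell,m/n)$ be the number of malicious helper roles, and let $Z$ be the sum of the honest noise terms. The adversary holds $m+2W\ell'$ ballots. By Theorem 1, except with probability $\zeta$, the unclipped output lies in
$$S^H+Z+[-W\ell',\ m+W\ell'].$$
Chernoff's bound gives $\ell'\le2\ell m/n+O(\lambda)$, and Hoeffding's inequality gives $|Z|\le W\sqrt{2\ell\ln(6/\delta)}$. Each fails with probability at most $\delta/3$. Now substitute $W=O(\lambda/\varepsilon)$ and $\ell=O(\lambda n/h)$. Clipping does not increase the distance to a subinterval of $[0,n]$. ∎

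**Theorem 4 (Protocol B).** *For every seed and every adversary, with probability at least $1-\delta$,*
$$Y-S^H-Z\in[-\beta m,\ (1+\beta)m],$$
*where $Z$ is a centered, scaled binomial variable generated by the honest users, with variance $O(\lambda/(\rho\varepsilon^2))$.*

This variance has the order of that of the Gaussian mechanism divided by $\rho$, as in GOPA.

*Proof.* All tallies satisfy item 1 of Theorem 1 except with probability $n\zeta\le\delta$. Their total is then what it would be for some assignment of bits to the malicious ballots. Let $QZ$ be the sum of the honest bits of step 3, minus half their number. We account for the other ballots.

- Step 4 contributes $QS^H$ plus an amount in $[0,Qm]$.
- An honest pair in step 2 contributes exactly 1. Any other pair contributes 0, 1 or 2, and there are at most $3m$ such pairs.
- Each of the at most $m$ malicious ballots of step 3 is within $1/2$ of $1/2$.

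Hence $Q(Y-S^H-Z)\in[-4m,\,Qm+4m]$, and $4/Q\le\beta$. ∎

### 6.2 A Lower Bound for All Protocols

**Theorem 5 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds. For every $(\varepsilon,\delta,h)$-private protocol and every $M\in\{0,\dots,n\}$, there are inputs and an adversary with at most $M$ users for which the expected excess error is at least*
$$c\,\min\Big\{n,\ \frac{\sqrt{n/h}+M/h}{\varepsilon}\Big\}.$$

The proof is in Appendix B. It places no limit on the amount of communication or on the number of rounds. The idea is that a block of $h$ users must hide its inputs from everyone else. A malicious block can therefore pretend to exceed its range by order $1/\varepsilon$, and $M$ users form $M/h$ such blocks.

Theorems 3 and 5 determine the optimal excess error within a factor $O(\lambda^2)$. For $h=1$, Theorem 5 extends the $m/\varepsilon$ bound of [2] to fully interactive protocols with private channels.

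### 6.3 Real Values and Vectors

**Corollary 1 (Real values).** *Theorems 2, 3 and 4 extend to inputs in $[0,1]$, using $D=\lceil\log_2n\rceil$ executions, with an additional error of at most 1. For Protocol B, $Z$ becomes a weighted sum of centered binomials, and the condition $h\ge4g$ is evaluated at $(\varepsilon/(2D^2),\delta/(2D^2))$.*

*Proof.* Approximate $X_u$ within $2^{-D}$ by $\sum_{j\le D}2^{-j}X_u^{(j)}$, where the $X_u^{(j)}$ are bits. For $j=1,\dots,D$ in sequence, run the protocol on the $j$-th bits with parameters $(\varepsilon/(2j^2),\delta/(2j^2))$. Output $\sum_j2^{-j}Y_j$.

Privacy follows from Theorem 2 and basic composition, since $\sum_j1/(2j^2)<1$. The weights $2^{-j}$ sum to less than 1, so the intervals are preserved. They also absorb the factors polynomial in $j$ that enter the error bounds. Rounding costs at most $n2^{-D}\le1$. ∎

Federated learning usually bounds the Euclidean norm of each update. This constraint is not coordinatewise, but the ball is almost a linear image of a cube.

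**Corollary 2 (Euclidean ball).** *Let the inputs lie in the unit ball of $\mathbb R^d$ and let $\beta\in(0,1)$. There is an $(\varepsilon,\delta,h)$-private protocol, with communication polynomial in $n,d,\lambda,1/\varepsilon,1/\beta$, such that for every adversary, with probability at least $1-\delta$,*
$$\|Y-S^H\|_2\le(1+\beta)m+\tilde O\Big(\frac{\sqrt d}{\beta\varepsilon}\Big(\sqrt{\frac nh}+\frac mh\Big)\Big).$$
*Here $\tilde O$ hides factors polylogarithmic in $d/(\beta\delta)$.*

*Proof.* By [22], there are $p=O(d\beta^{-2}\log(2/\beta))$ vectors $a_i\in\mathbb R^d$ with
$$\|y\|_2\le\sum_i|\langle a_i,y\rangle|\le(1+\beta)\|y\|_2\quad\text{for all }y.$$
The middle expression is the support function of $K=\{\sum_iz_ia_i:z\in[-1,1]^p\}$. So $K$ contains the unit ball and lies in the ball of radius $1+\beta$.

Each user writes $X_u=\sum_i(2w_{u,i}-1)a_i$ with $w_{u,i}\in[0,1]$, and expands each $w_{u,i}$ into $D$ bits as above. Run Protocol A on the $pD$ bit positions in sequence, with parameters
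$$\varepsilon_0=\frac{\varepsilon}{2\sqrt{2pD\ln(2/\delta)}},\qquad\delta_0=\frac{\delta}{2pD}.$$
Theorem 2 and advanced composition [23, Corollary 3.21] give privacy.

Let $Y_i$ be the resulting estimate of $\sum_uw_{u,i}$. By Theorem 3 and a union bound, every $Y_i$ has excess error at most some $\Delta$ of the stated order. Output $Y=\sum_i(2Y_i-n)a_i$. Then $Y-S^H\in(m+2\Delta)K$. ∎

## 7 Computation and Communication Costs

**Theorem 6 (Costs).** *Under any attack, the rounds, communication and expected computation of an honest user are polynomial in $n$, $\lambda$ and $1/\varepsilon$ for Protocol A. They are polynomial in $\lambda/(\rho\varepsilon\beta)$ for Protocol B. These bounds exclude reading the seed and adding up the public group results.*

*Proof.* Protocol A is one tally with $n+2W\ell$ voters. In Protocol B, a user exchanges at most three bits and takes part in one tally with fewer than $2g(Q+4)$ voters. Since $D=O(\lambda)$, the claim follows from Theorem 1. ∎

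The polynomials have large degree, and we do not claim that the protocols are practical.

## 8 Conclusion

We determined, up to a factor $O(\log^2(1/\delta))$, how much an unbounded static coalition can poison a private average. With a constant fraction of honest users, accuracy, scalability and nearly the curator's bound on influence can all be had without computational assumptions.

Several questions remain open:

- closing the logarithmic gap;
- removing the slack $\beta m$ at polylogarithmic cost;
- reaching communication nearly linear in $d$ for vectors;
- protecting users who drop out during a tally, whose ballots our protocols may expose.

## Appendix A: The Robust Tally

Let $\kappa\ge2$ be an integer, $R=2N^4\kappa$ and $L=2N^2\kappa$. Let $q$ be a prime between $2^\kappa(LN)^2$ and twice that number.

### A.1 Construction

The voters maintain a public graph, initially complete. A *sanction* removes a voter or cuts an edge, with ties broken by a fixed rule. Each connected component works separately. After a sanction, its current work is discarded and each resulting component starts afresh.

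A component that completes $2\kappa+1$ *trials* without a sanction returns the median of their results. The tally is the sum of the returned values. We describe one component, with $\nu$ voters. Its *leader* is its first voter.

**Masked sums.** Suppose each voter $u$ has a contribution $a_u$ in a finite vector space. On each edge, the first endpoint $u$ privately sends a uniform pad $p_{uv}$ to the second endpoint $v$, and $p_{vu}=-p_{uv}$. Each $u$ posts $y_u=a_u+\sum_vp_{uv}$. The leader posts one round after the others. The result is $\sum_uy_u$.

To *open* some coordinates, all voters post their pads in those coordinates. An edge whose endpoints disagree is cut. If there is none, the *declared contributions* $y_u-\sum_vp_{uv}$ sum to the result.

**Reserving $c$ positions per voter.** In one *attempt*, each voter draws $c$ uniform *tags* $\tau\in\mathbb F_q$. It contributes $(\sum_\tau\tau^j)_{j=1}^{c\nu}$ to a masked sum. By Newton's identities, the result determines a monic polynomial of degree $c\nu$. A voter complains if one of its tags is not a root.

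The attempt succeeds if there are $c\nu$ distinct roots in $\mathbb F_q$ and no complaint. The positions are then the ranks of the roots, and a voter owns the positions of its tags.

Otherwise, the sum is opened and everyone declares their tags. If no edge is cut, the first applicable rule is used.

- **(R1)** A voter whose declared contribution does not match its declared tags is removed. If there is none, the roots are exactly the declared tags, with multiplicity.
- **(R2)** If no tag is repeated, a complaining voter is removed.
- **(R3)** If the leader declared a repeated tag, it is removed.
- **(R4)** Each voter who declared the smallest repeated tag gets a *mark*, and a new attempt begins.

After $R$ uses of (R4) in one reservation, some voter has at least $R/\nu$ marks and the leader has none. By connectivity, the endpoints of some edge differ by at least $R/N^2$ marks. That edge is cut.

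**A trial.** Each trial uses fresh randomness and has five steps.

1. *Reservation.* Reserve 3 positions per voter, called *slots*. Separately, reserve $L$ positions per voter, called *checkers*. In the order in which its tags were drawn, a voter's slots are its *real slot*, its *0-trap* and its *1-trap*.

2. *Keys.* Run a masked sum with one cell in $\mathbb F_q^2$ for each slot $i$ and checker $j$. The owner of $i$ contributes $(z_{ij},z_{ij}^2)$ for a uniform key $z_{ij}$. The owner of $j$ contributes a uniform $r_{ij}\in\mathbb F_q^2$. It then subtracts $r_{ij}$ from the result to get $(z,z')$, records $z$, and complains if $z'\ne z^2$.

   After a complaint, both reservations and this sum are opened, and all tags, keys and values $r_{ij}$ are declared. If no edge is cut, a voter whose declared contributions do not match its declarations is removed. If there is none, a complaining voter is removed.

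3. *Ballots.* Run a masked sum in $\mathbb F_2^{3\nu}$. Each voter contributes its bit in its real slot, $t$ in its $t$-trap, and 0 elsewhere.

4. *Claims.* Speaking one at a time, each voter names its two traps. For each named slot $i$, it posts the keys $(z_{ij})_j$. After all claims, each voter posts a *score* for each claim: the number of its checkers $j$ whose recorded value equals the posted key.

5. *Examination.* The claims are examined in the order they were made, stopping at the first sanction. Consider $u$'s claim that slot $i$ is its $t$-trap.
   - If $i$ was claimed earlier, or $u$'s own score is not $L$, remove $u$.
   - Otherwise, if some score is 0, the endpoints of some edge differ in score by at least $L/N$. Cut that edge.
   - Otherwise, if slot $i$ does not show $t$, open coordinate $i$ of the ballot sum. If no edge is cut, either $u$ did not declare $t$ or another voter did not declare 0. Remove such a voter.

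If no sanction occurs, the result of the trial is the number of ones in the $\nu$ unclaimed slots.

### A.2 Proof of Theorem 1

**Cost.** There are at most $N^2$ sanctions. Between sanctions, a component runs at most $2\kappa+1$ trials, each with at most $2R$ attempts. Roots over $\mathbb F_q$ can be found in expected polynomial time. All costs are therefore polynomial in $N$ and $\kappa$.

If $H$ is empty, items 1 and 2 are trivial. Otherwise we maintain the following *invariant*: no honest voter is removed, and no edge between honest voters is cut. All honest voters then lie in one component, which is the one we analyze. A slot or checker is *honest* if an honest voter owns it, and *malicious* otherwise.

**Two facts about masked sums.** Under the invariant, the pads between honest voters make their posts uniform subject to their total. This gives:

- **(F1)** The view depends on the honest contributions only through their sum. The result is that sum plus an *offset* determined by the view.
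- **(F2)** If the leader is honest, the offset is independent of the honest contributions. Indeed, it is fixed before the leader posts, and the other honest posts are uniform.

Pads in different coordinates are independent. Opening a coordinate therefore exposes only the honest contributions to that coordinate.

**An idealized experiment.** We stop the execution if the invariant is about to fail, and we make three changes.

- (a) The honest tags of an attempt are conditioned to be distinct.
- (b) In a cell with an honest slot and an honest checker, a complaint is made exactly when the offset is nonzero.
- (c) If a malicious voter claims an honest slot that its owner has not yet claimed, all honest scores for that claim are 0.

Change (a) matters with probability at most $(LN)^2/q$ per attempt.

For (b), $r_{ij}$ hides $z_{ij}$, so the offset $(e,e')$ is independent of $z_{ij}$. The real test passes when $e'=2ez_{ij}+e^2$. For a nonzero offset, this has probability at most $1/q$.

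For (c), in the idealized experiment the keys of that slot for honest checkers are still independent of the view. Each is guessed with probability $1/q$.

So, until the stop, the two experiments can be coupled to agree except with probability $\mathrm{poly}(N,\kappa)2^{-\kappa}$. We now work in the idealized one.

**Lemma 2 (Anonymity).** *Condition on reaching step 3, on the view so far, and on the sets of honest slots and honest checkers. The assignment of honest slots to pairs (voter, role) and the assignment of honest checkers to voters are uniform and independent.*

*Proof.* Given the sets of honest tags, both assignments are initially uniform and independent. The honest sums in the two successful attempts and in step 2 do not depend on them. By (F1), neither does the view of these sums.

Reaching step 3 also requires that no honest voter complained in those three sums. Given the honest sets, this event is determined by the offsets, using (b). Conditioning on it does not affect the assignments. Failed attempts used independent tags. ∎

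**Lemma 3 (Safety).** *The experiment is stopped with probability at most $\mathrm{poly}(N,\kappa)2^{-\kappa}$. No honest real slot is ever opened, and none is claimed in a trial that ends without a sanction.*

*Proof.* Honest voters agree on their common pads and declare their true contributions. So pad disagreements, (R1) and (R2) never break the invariant. We check the other rules.

*Rule (R3).* Suppose the leader is honest and (R3) is reached. The power sums of the declared malicious tags equal the offset, which therefore determines those tags. By (F2), the offset is independent of the honest tags. So a tag of the leader is repeated with probability at most $(LN)^2/q$.

*Marks.* Fix honest voters $u$ and $v$. For each attempt of a reservation, define a variable equal to $1$ if the smallest repeated root is a tag of $u$, to $-1$ if it is a tag of $v$, and to $0$ otherwise. Set it to 0 also if there is no repeated root or the attempt does not occur.

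By (F1), the polynomial is independent of how the honest tags are assigned to honest voters. These variables thus have mean zero given the earlier attempts. If all $R$ attempts end in (R4), their sum is the difference between the marks of $u$ and $v$. By Azuma's inequality, its absolute value reaches $R/N^2$ with probability at most $2e^{-\kappa}$.

*Step 2.* Suppose all declarations match. The declared tags are then the distinct roots, so each position has exactly one declared owner. Each cell equals one pair $(z,z^2)$ plus the value $r_{ij}$ of the checker's owner. It has zero offset when both owners are honest. So no honest voter complained.

*Step 5.* Consider an examined claim on a slot that was not claimed earlier. There are three cases.

- *The claimer is honest.* All honest scores are $L$, so no edge between honest voters is cut. If the slot is opened, all honest contributions are the prescribed ones.
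- *The claimer is malicious and the slot is honest.* All honest scores are 0. Either the claimer is removed, or an edge with unequal scores is cut. The slot is not opened.
- *The claimer and the slot are malicious.* Honest voters contributed 0 to the slot, so an opening does not remove them. It remains to compare their scores.

In the last case, the set of honest checkers whose keys match is determined before any score is posted. By Lemma 2, it is independent of the assignment of checkers, since the ballots and the claims do not use that assignment. The honest scores are therefore hypergeometric, with $L$ draws and a common mean. By Hoeffding's inequality, each deviates from this mean by $L/(2N)$ or more with probability at most $2e^{-\kappa}$. If none does, no edge between honest voters is cut.

The second case always ends the trial with a sanction. Hence an honest voter's examined claim never concerns a slot claimed earlier. A union bound over the polynomially many events finishes the proof. ∎

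**Privacy.** Steps 1 and 2 do not use the honest bits, and they are never opened once step 3 begins. Condition as in Lemma 2, and also on the assignments of the honest traps and checkers.

The honest real slots are still assigned by a uniform bijection. Their contents therefore form a uniform arrangement of $S$ ones and $|H|-S$ zeros, whatever the individual bits are. By (F1) and Lemma 3, the rest of the trial depends on the honest bits only through this arrangement.

By induction over trials, the law of the idealized view depends only on $S$. The coupling and the bound in Lemma 3 give item 2, with error $\mathrm{poly}(N,\kappa)2^{-\kappa}$.

**Correctness.** Call a trial *tampered* if the offset in step 3 is nonzero on an honest slot. Condition on the view at the end of step 3 and on the honest contents of the slots. Take the first honest slot with a nonzero offset, and let $t$ be its content.

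Among the honest slots with content $t$, exactly $|H|$ are traps and at most $|H|$ are real. By Lemma 2 and (F1), the chosen slot is a trap with probability at least $1/2$. In that case step 5 produces a sanction.

So from any fresh start, the process
$$2^{\#\text{tampered trials}}\cdot\mathbf 1[\text{no sanction yet}]$$
is a supermartingale. The component finishes with more than $\kappa$ tampered trials with probability at most $2^{-\kappa}$.

In an untampered trial without a sanction, the $\nu$ unclaimed slots include all honest real slots, with their correct contents. Its result lies in $[S,S+\nu-|H|]$. If at most $\kappa$ of the $2\kappa+1$ trials are tampered, the median lies in this interval too.

Every other component consists of malicious voters and returns a number between 0 and its size. The tally therefore lies in $[S,S+N-|H|]$.

All failure probabilities add up to $\mathrm{poly}(N,\kappa)2^{-\kappa}$. This is at most $\zeta$ for a suitable $\kappa=O(\log(N/\zeta))$. ∎

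## Appendix B: Proof of Theorem 5

We use the following known result.

**Lemma 4 ([21]).** *Let $\mathcal M^0,\mathcal M^1$ be interactive systems with finitely many rounds and finite message sets. Suppose their transcripts with any adversary are $(\varepsilon',\delta')$-close. Then there are systems $\mathcal N^0,\mathcal N^1,\mathcal E^0,\mathcal E^1$ such that $\mathcal M^b$ behaves exactly like the following mixture. With probability $\delta'$, run $\mathcal E^b$. Otherwise, run $\mathcal N^\theta$, where the bit $\theta$ equals $b$ with probability $e^{\varepsilon'}/(1+e^{\varepsilon'})$.*

Let $\Delta$ be the largest expected excess error over all inputs and all adversaries with at most $M$ users. Put
$$k=\lfloor n/h\rfloor,\qquad s=\min\{h,\lfloor1/\varepsilon\rfloor\},\qquad\alpha=\tanh(s\varepsilon/2).$$
Note that $\alpha\le s\varepsilon/2\le1/2$.

**Reduction to randomized response.** Form $k$ disjoint blocks of $h$ users. In block $a$, let $s$ users hold a common bit $\xi_a$. All other users hold 1.

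The complement of a block has $n-h$ users. By group privacy, the block's interactions with its complement for $\xi_a=0$ and $\xi_a=1$ are $(s\varepsilon,es\delta)$-close.

For a seed $\omega$, let $\delta_a(\omega)$ be the least $\delta'$ for which these interactions are $(s\varepsilon,\delta')$-close against all adversaries. Adversaries and events may depend on $\omega$. Adding the bounds for the two directions of closeness gives $\mathbb E\,\delta_a(\omega)\le2es\delta$.

Apply Lemma 4 to each block and each seed. Some block runs a system $\mathcal E$ with probability at most $2eks\delta\le6n\delta\le1/40$. Up to total variation distance $1/40$, an execution therefore has a *simplified* form. Each honest block runs $\mathcal N_a^{\theta_a}$, where independently $\theta_a=\xi_a$ with probability $(1+\alpha)/2$. In this form, $Y$ depends on $\xi$ only through $\theta$.

**A first bound.** Let $\xi$ be uniform and let nobody be malicious. Given $\theta$, the $\xi_a$ are independent bits with parameters in $[1/4,3/4]$. By the standard anti-concentration bound, their sum takes any given value with probability at most $\min\{3/4,O(1/\sqrt k)\}$.

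For a small absolute $c_1>0$, any interval of radius $c_1\sqrt k$ thus contains this sum with probability at most $3/4$. The true error exceeds $c_1s\sqrt k$ with probability at least $1/4-1/40$. Hence
$$\Delta\ge c_1s\sqrt k/5.\tag{1}$$

**Two experiments.** Define
$$\psi=\min\Big\{\frac\alpha4,\ \frac M{40hk}+\frac1{20\sqrt k}\Big\},\qquad\varphi=\frac\psi\alpha,\qquad\pi=2\max\Big\{0,\ \psi-\frac1{20\sqrt k}\Big\}.$$
We claim that $\Delta=\Omega(sk\varphi)$. If $\varphi\sqrt k<40$, this follows from (1). Assume that $\varphi\sqrt k\ge40$, and compare two experiments.

- In experiment 1, nobody is malicious and the $\xi_a$ are independent with mean $1/2+\varphi$.
- In experiment 0, the $\xi_a$ are uniform. Each block is malicious with probability $\pi$, independently of everything else. A malicious block runs $\mathcal N_a^1$, and we set $\theta_a=1$ for it.

In the simplified forms, the $\theta_a$ are independent, with means $1/2+\psi$ and $1/2+\pi/2$ respectively. These means lie in $[1/2,5/8]$ and differ by at most $1/(20\sqrt k)$. The Kullback–Leibler divergence between the two laws of $\theta$ is thus at most $64/(15\cdot400)$. By Pinsker's inequality, their distance is below $0.08$.

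The laws of $Y$ in the two real experiments are therefore within $0.13$. For every $y$,
$$\Pr\nolimits_1(Y\le y)+\Pr\nolimits_0(Y>y)\ge0.87.\tag{2}$$

Let $V=S^H+m$ be the upper end of the allowed interval. It is distributed as $n-s\,\mathrm{Bin}(k,1/2-\varphi)$ in experiment 1, and as $n-s\,\mathrm{Bin}(k,(1-\pi)/2)$ in experiment 0. The first mean exceeds the second by
$$sk(\varphi-\pi/2)\ge sk\varphi(1-\alpha)\ge sk\varphi/2.$$
Let $y$ be the midpoint of the two means. We exclude two unlikely events.

- In either experiment, $V$ is farther than $sk\varphi/8$ from its mean with probability at most $16/(k\varphi^2)\le0.01$, by Chebyshev's inequality.
- In experiment 0, the expected number of malicious users is $\pi kh\le M/20$. It exceeds $M$ with probability at most $0.05$.

Outside these events, each event in (2) implies an excess error of at least $sk\varphi/8$, with at most $M$ malicious users. Markov's inequality and (2) give
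$$0.87\le0.07+\frac{16\Delta}{sk\varphi}.$$
So $\Delta\ge sk\varphi/20$, which proves the claim.

**Conclusion.** Since $s/\alpha\ge2/\varepsilon$,
$$sk\varphi\ge\min\Big\{\frac{sk}4,\ \frac1{20\varepsilon}\Big(\frac Mh+\sqrt k\Big)\Big\}.$$
Finally, $k\ge n/(2h)$, $sk\ge\frac12\min\{n,k/\varepsilon\}$ and $3k\ge\sqrt k+M/h$. Together these give
$$\Delta=\Omega\Big(\min\Big\{n,\ \frac{\sqrt{n/h}+M/h}{\varepsilon}\Big\}\Big).\qquad∎$$
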